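# Best Arm Identification in Logistic Bandits with Pooled Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drug screening searches a large library of compounds with known features, using binary assays to which most compounds rarely respond. In a logistic bandit model, this search is slow when the smallest slope $c_\mu$ of the link is small: in the worst case its cost is proportional to the number of arms $K$. We show that this barrier disappears if an experiment may contain several arms and reports only whether at least one responds. With $d$ features and tolerance $\epsilon$, the minimax number of experiments is then
$$\frac d{\epsilon^2}+\min\Big\{\frac d{c_\mu},\ \frac{\sqrt{Kd}}{\epsilon},\ d^2\Big\},$$
up to factors polylogarithmic in $K$, $1/\epsilon$ and $1/c_\mu$. Neither features nor pooling achieves this alone. When $d$ exceeds a polylogarithmic threshold, we also determine the minimax rate under every limit on the pool size.

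*Key words:* best arm identification, generalized linear bandits, group testing, drug screening

## 1. Introduction

Best-arm identification asks how many noisy experiments are needed to select a nearly optimal alternative out of $K$. In the generalized linear version introduced by Kazerouni and Wein (2021), each arm has $d$ features and its mean reward is a known function $\mu$ of a linear score. Since the arms share one parameter vector, one may hope to stop after far fewer than $K$ experiments. Kazerouni and Wein observed this in simulations on a library of small molecules. Their guarantee for small gaps, however, is of order $dK/(c_\mu^2\epsilon^2)$, where $\epsilon$ is the tolerance and $c_\mu$ is the smallest slope of $\mu$ over the possible scores.

Drug screening is a setting in which $c_\mu$ is very small. Most compounds in a library are nearly inert, and a test of such a compound says almost nothing about the parameter vector. Laboratories have long dealt with rare activity by putting several compounds in one well (Kainkaryam and Woolf 2009). It is not clear that this helps in general. Many weak compounds can mask a strong one, and mixing compounds averages away the features from which the model learns. We determine how much pooling helps.

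**Literature Review.** Best-arm identification with linear rewards was developed by Soare et al. (2014), Xu et al. (2018) and Fiez et al. (2019). Kazerouni and Wein (2021) extended it to generalized linear rewards, building on Filippi et al. (2010). They asked whether the factor $\sqrt d$ saved by Li et al. (2017) could be saved in their setting. Jun et al. (2021) did this for the logistic link. Their instance-dependent bound contains an initial phase of order $d^2/c_\mu$, and they showed that a dependence on $1/c_\mu$ is unavoidable. Dong et al. (2019) found a related obstruction for regret.

Later work treats the limit of vanishing error probability (Ochoa Rivera and Tewari 2024), adds pairwise comparisons (Zeng et al. 2026), and identifies the leading term of the simple regret, with a remainder polynomial in $1/c_\mu$ (Liu et al. 2026). These results leave the worst-case initial cost in place.

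Pooled testing goes back to Dorfman (1943); see Aldridge et al. (2019). Vansteelandt et al. (2000) fit regression models to pooled outcomes, and Zhu et al. (2001) use chemical structure to decode active pools. Simchowitz et al. (2016) study our feedback model without features, with the goal of finding the best subset. A recent preprint (arXiv:2612.49275) treats identification from pooled counts, whereas we observe one bit per pool. We know of no earlier minimax analysis of best-arm identification that combines features with such tests.

**Our Contribution.** We prove upper and lower bounds that match up to polylogarithmic factors (Theorems 1 and 2). When responses can be rare ($c_\mu\le\epsilon/K$) and $d$ exceeds a polylogarithmic threshold, the rates are as follows.

| | One arm per experiment | Pools |
|---|---|---|
| No features ($d=K$) | $K/\epsilon^2$ | $K/\epsilon^2$ |
| $d$ features | $d/\epsilon^2+K/\epsilon$ | $d/\epsilon^2+\min\{\sqrt{Kd}/\epsilon,\ d^2\}$ |

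With pools, $K$ and $1/c_\mu$ therefore need only enter through their logarithms, for every feature set. Pools of size $\lceil\sqrt{K/d}\rceil$ already attain the square-root rate. As a by-product, the worst-case initial cost without pools is $d/c_\mu$, compared with $d^2/c_\mu$ in Jun et al. (2021).

The hardest part is the bound $d^2$, which applies when arms are too weak to be observed individually. About $d^2$ pooled tests fit the model well on average over the arms. But the best arm could be the one arm on which the fit is wrong, and the usual passage to a guarantee for every arm multiplies the number of tests by $d$. We avoid this loss by constructing a large set of weak arms and repeatedly halving the number of exceptions in it, until none is left.

Section 2 states the model and Section 3 presents the algorithm. Section 4 proves the bounds, and Section 5 discusses their limitations.

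## 2. Problem Formulation

There are $K\ge d\ge2$ arms with known feature vectors $x^1,\dots,x^K$ spanning $\mathbb R^d$. Arm $a$ has score $z_a=\theta^\top x^a$ and response probability
$$\mu_a=\mu(z_a),\qquad \mu(z)=1/(1+e^{-z}).$$
The unknown $\theta$ lies in $\Theta=\{\vartheta:\max_a|\vartheta^\top x^a|\le S\}$ for a known $S\ge1$. The norm bounds assumed by Kazerouni and Wein (2021) imply such a condition. We put $c_\mu=\dot\mu(S)$, so that $e^{-S}/2\le c_\mu\le e^{-S}$ and $\mu_a\ge c_\mu$.

In each experiment the decision maker chooses a pool $P\subseteq[K]$ of at most $m$ arms, where $1\le m\le K$. The arms respond independently of one another and of the past. The outcome is 1 if any arm responds, which has probability
$$1-\prod_{a\in P}(1-\mu_a).\tag{1}$$
This is the independent-action model of Bliss (1939). The case $m=1$ is the usual logistic bandit. A strategy chooses pools adaptively, stops after $\tau$ experiments and returns a single arm $\hat a$.

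**Definition 1.** A strategy is *$(\epsilon,\delta)$-optimal* if, for every $\theta\in\Theta$, it stops almost surely and $\mathbb P[\max_a\mu_a-\mu_{\hat a}\ge\epsilon]\le\delta$.

We assume $0<\epsilon\le1/10$ and $0<\delta\le1/4$. The complexity of the problem will turn out to be
$$H=\frac d{\epsilon^2}+\max_{c_\mu\le p\le\epsilon}\min\{T_1(p),T_2(p),T_3(p)\},\tag{2}$$
where an empty maximum is zero and
$$T_1(p)=\frac{Kp}{\epsilon^2}+\frac K{m\epsilon},\qquad T_2(p)=\frac dp,\qquad T_3(p)=d^2+\frac{d^2}{mp}.$$
Here $p$ represents the average response probability in the library. The three terms are the costs of using pools alone, features alone, and both together.

We call $\Lambda(B)=\sum_{a\in B}\mu_a$ the *mass* of a set $B$, and write $q(B)=1+|B|/m$. Let $\lambda(z)=\log(1+e^z)=-\log(1-\mu(z))$. Then $\dot\lambda=\mu$ and $0\le\ddot\lambda\le\dot\lambda\le\lambda$. Both $\log\mu$ and $\log\dot\mu$ are 1-Lipschitz. Let $\operatorname{har}(n)=\sum_{j=1}^n1/j$. For positive semidefinite $M$, we set $\|x\|_{M^{-1}}^2=x^\top M^+x$ if $x$ is in the range of $M$, and $\infty$ otherwise.

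Finally, let $L=S+\log(K/\epsilon)$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\tilde O(\cdot)$ hides a factor $CL^C$. *With high probability* means with probability at least $1-e^{-C_0L}$ given the past. The absolute constant $C_0$ is fixed in the proof of Theorem 1, and the constants in the algorithm are taken large enough in terms of it.

## 3. The Proposed Algorithm

The algorithm maintains a set $A$ of active arms and a shortlist $W$. It *resolves* an arm by moving it from $A$ to $W$ or by discarding it. A resolution is *correct* if every shortlisted arm has $\mu_a\ge\epsilon/8$ and every discarded arm has $\mu_a<\epsilon$. The plan is to

1. estimate the mass of $A$;
2. resolve a fraction of that mass by the cheapest of three methods, and repeat;
3. compare the shortlisted arms.

### 3.1. Measurements

**Readings.** A reading of arm $a$ tests it alone until an outcome differs from the first one. If the initial streak has length $N$, the reading is $\operatorname{har}(N)$ for a streak of ones and $-\operatorname{har}(N)$ for a streak of zeros. This is inverse binomial sampling (DeGroot 1959). From readings $Y_i$ of a list of arms $a_1,\dots,a_n$, we form
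$$M=\sum_ix^{a_i}x^{a_i\top},\qquad \hat z_b=x^{b\top}M^+\sum_ix^{a_i}Y_i.\tag{3}$$

**Poisson tests.** A Poisson test of $B$ at intensity $w>0$ takes an independent Poisson$(w)$ number $\nu_a$ of copies of each $a\in B$. It deals them cyclically, one arm after another, into $\max\{\max_a\nu_a,\lceil\sum_a\nu_a/m\rceil\}$ pools. Each pool then has at most $m$ arms and no repeats. All these pools are tested, and the Poisson test is positive if any outcome is 1.

**Probes.** A probe uses a set $B$, an intensity $w$, a positive integer $J$, and vectors $v_a\in\mathbb R^d$ with $\|v_a\|\le R$. Draw $g=(g',g_0)$ uniformly from the unit sphere of $\mathbb R^d\times\mathbb R$, and let
$$B_g=\{a\in B:\ g'^\top v_a+g_0\sqrt{R^2-\|v_a\|^2}>0\}.$$
Repeat Poisson tests of $B_g$ until one is negative or $J$ have been made. If $N$ are positive, the probe returns
$$Z=(R/\kappa)\operatorname{har}(N)\,g',\qquad \kappa=\mathbb E\max(g_0,0).$$
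The algorithm always uses $J=\lceil CL\rceil$.

**Complex averages.** Let $\omega_1,\omega_2,\omega_3\in\mathbb C$ be the roots of $\omega^3-\omega^2+\omega/2-1/6$. By Newton's identities,
$$\sum_i\omega_i=1,\qquad\sum_i\omega_i^2=\sum_i\omega_i^3=0.\tag{4}$$
The complex average of $3n$ independent probes is
$$\hat u=\frac1n\sum_{t=1}^n\sum_{i=1}^3\omega_iZ_{t,i}.\tag{5}$$
Its purpose is to cancel the bias created when a nonlinear equation is solved with noisy data. Related uses of complex numbers appear in measurement-error models (Novick and Stefanski 2002) and splitting methods (Hansen and Ostermann 2009). Koltchinskii (2022) treats high-dimensional bias reduction by other means. Proposition 1 proves the version that we need.

### 3.2. The Algorithm

By Lemma 1 below, a linear change of coordinates ensures that
$$\|x^a\|^2\le2d\ \text{ for all }a,\qquad\|\vartheta\|\le S\ \text{ for all }\vartheta\in\Theta.\tag{6}$$
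With $\Lambda=\Lambda(A)$, the three methods have nominal costs
$$E_1=\frac\Lambda{\epsilon^2}+\frac{q(A)}\epsilon,\qquad E_2=\frac{d|A|}\Lambda,\qquad E_3=d^2\Big(1+\frac{q(A)}\Lambda\Big).$$

> **Algorithm 1 (one run).** Start with $A=[K]$ and $W=\emptyset$. While $A\ne\emptyset$, do the following round.
>
> 1. Call Weigh$(A)$. If it reports "light", discard all of $A$ and leave the loop. Otherwise compute $E_1,E_2,E_3$ with its output $\hat\Lambda$ in place of $\Lambda$, and select the smallest.
> 2. If $E_1$ is selected, call Screen$(A)$.
> 3. If $E_2$ is selected, call Regress$(A)$.
> 4. If $E_3$ is selected, let $(B,p)=$ Locate$(A)$. Call Regress$(B)$ if $p\ge e^{-5}\epsilon$, and Purify$(B,p)$ otherwise.
>
> Return Finish$(W)$. If any reading begins with $\lceil CL/\epsilon\rceil$ ones, end the run at once and return the arm being read.

The routines follow. The number $t_0=(CL^2)^{-2}$ comes from Lemma 2.

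**Weigh$(A)$.** For $w=1/|A|,2/|A|,4/|A|,\dots$, make $\lceil CL\rceil$ Poisson tests of $A$. If at least a quarter are positive, return $\hat\Lambda=1/w$. Otherwise, if $w\ge1/\epsilon$, report "light".

**Screen$(A)$.** Assign the arms independently and uniformly to $\lceil80\hat\Lambda/\epsilon\rceil$ groups. Test each nonempty group $\lceil CL/\epsilon\rceil$ times, splitting it into pools of size at most $m$ and taking the largest outcome. Flag the group if its frequency of ones is at least $\epsilon/2$. Repeat this $\lceil CL\rceil$ times. Shortlist the arms whose groups were always flagged, and discard the others.

**Regress$(B)$.** To draw an arm, test uniformly random arms of $B$ singly until one responds. Draw $\lceil CL\rceil$ blocks of $\lceil8d/t_0\rceil$ arms, take a fresh reading for each draw, and compute (3). Resolve each $b\in B$ with $\|x^b\|^2_{M^{-1}}\le t_0$: shortlist it if $\mu(\hat z_b+1)\ge\epsilon$, and discard it otherwise.

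**Locate$(A)$.** Let $\bar Z$ be the ordinary average of $\lceil Cd^2L^7\rceil$ probes of $A$, with $v_a=x^a$, $R=\sqrt{2d}$ and $w=1/\hat\Lambda$. Compute
$$\hat\theta\in\arg\min_{\vartheta\in\Theta}\Big\{w\sum_{a\in A}\lambda(\vartheta^\top x^a)-\vartheta^\top\bar Z\Big\},\qquad\hat\mu_a=\mu(\hat\theta^\top x^a).$$
Among the sets $B=\{a\in A:p/2<\hat\mu_a\le p\}$, for $p=1,\frac12,\frac14,\dots$, return the pair $(B,p)$ that maximizes $p|B|$.

**Purify$(B,p)$.** Let $n_0$ be the initial size of $B$, and set
$$\ell=\log p,\quad k=\lceil\log_2K\rceil,\quad h=\frac1{2k},\quad\beta_j=2+4hj,\quad w=\frac1{3pn_0},$$
$$c_0=\frac{e^{-5}}{12},\quad\alpha=\frac{c_0h^2}{512S^2},\quad R^2=8d\log(3KS^2),\quad Q=\frac{20R^2J}{\alpha h}.$$
Define $\phi=\psi+\alpha\chi$, where
$$\psi(z)=\frac{\mu(z)}{3p},\qquad\chi(z)=\frac{\lambda(k(z-\ell-5))-\lambda(k(\ell-5-z))}k.$$
The term $\chi$ keeps the slope of $\phi$ away from zero and is negligible for scores near $\ell$. For $j=0,\dots,k-1$, make the following *pass*.

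- **(a)** Let $\Sigma=n_0^{-1}(\sum_{a\in B}x^ax^{a\top}+S^{-2}I)$ and $v_a=\Sigma^{-1/2}x^a$. While some $a\in B$ has $\|v_a\|>R$, remove it from $B$ and recompute. Then put $\Gamma=\Sigma^{-1}/(n_0S^2)$.
- **(b)** Form (5) from probes of $B$, with $n=\lceil CLQ^2\rceil$. In the tube $\mathcal T=\{\vartheta\in\mathbb C^d:|\operatorname{Im}v_a^\top\vartheta|<2h\ \text{ for all }a\in B\}$, solve
$$G(\hat\vartheta)=\hat u,\qquad G(\vartheta)=\frac1{n_0}\sum_{a\in B}\phi(v_a^\top\vartheta)v_a+\alpha\Gamma\vartheta.\tag{7}$$
- **(c)** Remove from $B$ each arm with $|\operatorname{Re}v_a^\top\hat\vartheta-\ell|>\beta_j+2h$.

Discard the arms left in $B$ after the last pass. Arms removed from $B$ along the way stay in $A$.

**Finish$(W)$.** If $W=\emptyset$, return any arm. Otherwise compute (3) from the list of $\lceil2d/t_0\rceil$ arms of $W$ given by Lemma 1(i). Let
$$z^\circ=\max_{a\in W}\hat z_a,\quad W'=\{a\in W:\hat z_a\ge z^\circ-2\},\quad\eta=\min\Big\{1,\frac\epsilon{2e^3\dot\mu(z^\circ)}\Big\}.$$
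Recompute (3) from such a list of $\lceil2d/(t_0\eta^2)\rceil$ arms of $W'$. Return the arm of $W'$ with the largest estimate.

**The complete strategy.** Make $r_0=\lceil\log(2/\delta)\rceil$ independent runs with tolerance $\epsilon/4$. A run returns an arbitrary arm if (7) has no solution, or if it reaches the budget specified in the proof of Theorem 1. Test each returned arm $\lceil8\epsilon^{-2}\log(4r_0/\delta)\rceil$ times and output the empirically best one.

## 4. Theoretical Analysis

Subsection 4.1 analyzes the measurements. Subsections 4.2 and 4.3 prove the upper and lower bounds.

### 4.1. Accuracy of the Measurements

The first lemma collects two standard facts, in the spirit of Kiefer and Wolfowitz (1960) and Cohen et al. (2015).

**Lemma 1.** *Let $M$ be as in (3).*

*(i) For nonempty $B$ and $n\ge2d$, some list of $n$ arms of $B$, with repetitions allowed, satisfies $\|x^b\|^2_{M^{-1}}\le2d/n$ for all $b\in B$.*

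*(ii) If $a_1,\dots,a_n,b$ are independent and identically distributed, then $\mathbb P[\|x^b\|_{M^{-1}}^2>t]\le2d/(nt)$ for $0<t\le1$.*

*Proof.* Append $b$ to the list. Let $t_i$ be the squared norm of entry $i$ with respect to the inverse of the matrix formed from the other $n$ entries. The leverage of entry $i$ in the extended list is $t_i/(1+t_i)$, interpreted as 1 if $t_i=\infty$. The leverages sum to at most $d$. Exchangeability and Markov's inequality give (ii).

For (i), choose the list to maximize $\det M$ on the span of the features of $B$. Deleting entry $i$ from the extended list multiplies its determinant by $1/(1+t_i)$. By maximality, $b$ has the smallest leverage, which is at most $d/(n+1)$. Hence $\|x^b\|_{M^{-1}}^2\le d/(n+1-d)\le2d/n$. ∎

To obtain (6), take $B=[K]$ and $n=2d$, and choose coordinates in which $M=2dI$.

**Lemma 2.** *A reading of arm $a$ has mean $z_a$. Its expected number of experiments is at most $1/\dot\mu(z_a)$, and in Algorithm 1 it is also at most $1/\mu_a+\tilde O(1/\epsilon)$. With high probability, (3) satisfies*
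$$|\hat z_b-z_b|\le\|x^b\|_{M^{-1}}/\sqrt{t_0}\quad\text{for all }b.$$

*Proof.* The mean of a reading $Y$ is $\sum_{j\ge1}[\mu_a^j-(1-\mu_a)^j]/j=z_a$. The streak length satisfies
$$\mathbb EN=\frac{\mu_a}{1-\mu_a}+\frac{1-\mu_a}{\mu_a}=\frac1{\dot\mu(z_a)}-2,$$
and the first summand comes from streaks of ones, which the algorithm cuts off. This gives both cost bounds.

For accuracy, consider the readings without the cutoff, which are the ones used unless the run ends. Since $e^{|Y|}\le eN$, we have $\mathbb Ee^{|Y-z_a|}\le2e^{2S+1}$. Thus $Y-z_a$ has subexponential norm at most $CS$. If $x^b$ is in the range of $M$, then $\hat z_b-z_b$ is a linear combination of the centered readings whose coefficient vector has norm $\|x^b\|_{M^{-1}}$. Bernstein's inequality and a union bound give an error of at most $CSL\|x^b\|_{M^{-1}}$. ∎

**Lemma 3.** *A Poisson test of $B$ is negative with probability $e^{-w\Lambda(B)}$ and uses $\tilde O(1+wq(B))$ experiments in expectation. If $w\Lambda(B)\le1$, a probe satisfies*
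$$\Big\|\mathbb EZ-w\sum_{a\in B}\mu_av_a\Big\|\le10\sqrt d\,R\,(2/3)^J.\tag{8}$$
*Moreover, with $\sigma=5RJ$,*
$$\|Z\|\le\sigma\sqrt d,\qquad\mathbb E(y^\top Z)^2\le\sigma^2\|y\|^2\quad\text{for all }y\in\mathbb R^d.\tag{9}$$

*Proof.* The first claims follow from $\mathbb E(1-\mu_a)^{\nu_a}=e^{-w\mu_a}$ and $\mathbb E\max_a\nu_a\le\log\sum_a\mathbb Ee^{\nu_a}\le\log K+2w$.

Given $g$, each Poisson test is positive with probability $\pi=1-e^{-w\Lambda(B_g)}<2/3$. Therefore $\mathbb E[\operatorname{har}(N)\mid g]=\sum_{j\le J}\pi^j/j$, which is within $2(2/3)^J$ of $-\log(1-\pi)=w\Lambda(B_g)$. By rotational symmetry, $\mathbb E[g'\mathbf 1\{a\in B_g\}]=\kappa v_a/R$.

Since $\mathbb Eg_0^2=1/(d+1)$ and $\mathbb Eg_0^4\le3/(d+1)^2$, Hölder's inequality gives $\kappa^{-2}\le12(d+1)\le25d$. This proves (8). The bounds (9) follow from $\operatorname{har}(N)\le J$ and $\mathbb Eg'g'^\top=I/(d+1)$. ∎

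The next result controls all scores at once without passing through a confidence ellipsoid.

**Proposition 1.** *Consider at most $K$ real vectors $v_a$ with $\|v_a\|\le R$, and the corresponding tube $\mathcal T$. Let $G:\mathcal T\to\mathbb C^d$ be holomorphic and satisfy, for some $\gamma>0$,*
$$\|G(\vartheta)-G(\vartheta')\|\ge\gamma\|\vartheta-\vartheta'\|.\tag{10}$$
*Suppose that $Z$ satisfies (9) and that $G(\bar\vartheta)=\mathbb EZ$ for some $\bar\vartheta\in\mathbb R^d$. Let $Q\ge\max\{d,\sigma R/(\gamma h)\}$ and $n\ge C_1LQ^2$, with $C_1$ large enough. Then with high probability $G(\hat\vartheta)=\hat u$ has a unique solution in $\mathcal T$, and*
$$\max_a|v_a^\top(\hat\vartheta-\bar\vartheta)|\le h.$$

*Proof.* By (10), $G$ is injective and its derivative is invertible. So $F=G^{-1}$ is holomorphic and $1/\gamma$-Lipschitz on the open set $G(\mathcal T)$. Put $f_a(u)=v_a^\top(F(u)-\bar\vartheta)$. Call $u$ *good* if $u\in G(\mathcal T)$ and $\max_a|f_a(u)|\le h$.

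Let $u$ be good and let $r=\gamma h/R$. The open ball of radius $h/R$ around $F(u)$ lies in $\mathcal T$. If $\|\zeta\|<r$, the segment from $u$ to $u+\zeta$ lifts through $G$ along its whole length. Indeed, the inverse function theorem continues the lift locally, and the lift stays in the compact ball of radius $\|\zeta\|/\gamma<h/R$. Thus $f_a(u+\zeta)-f_a(u)$ is holomorphic and bounded by $h$ on $\|\zeta\|<r$. Cauchy's estimate bounds the terms of its expansion into homogeneous polynomials:
$$f_a(u+\zeta)-f_a(u)=\sum_{j\ge1}P_j(\zeta),\qquad|P_j(\zeta)|\le h(\|\zeta\|/r)^j.\tag{11}$$

We now add the noise one term at a time. Let
$$\zeta_t=\frac1n\sum_{i=1}^3\omega_i(Z_{t,i}-\mathbb EZ),\qquad u_t=\mathbb EZ+\sum_{s\le t}\zeta_s.$$
Then $f_a(u_0)=0$ and $u_n=\hat u$. Also $\|\zeta_t\|/r\le\rho:=CQ^{3/2}/n$, and $\rho\le1/2$ when $C_1$ is large.

Put $X_t=f_a(u_t)-f_a(u_{t-1})$ if $u_0,\dots,u_{t-1}$ are all good, and $X_t=0$ otherwise. Apply (11) at $u_{t-1}$, and write $\mathbb E_t$ for expectation over $\zeta_t$. Centering gives $\mathbb E_tP_1(\zeta_t)=0$. For $j=2,3$, any term of $P_j(\zeta_t)$ involving different probes is linear in one of them and has mean zero. Hence, by (4),
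$$\mathbb E_tP_j(\zeta_t)=n^{-j}\Big(\sum_i\omega_i^j\Big)\mathbb E_tP_j(Z_{t,1}-\mathbb EZ)=0.$$
The linear form $P_1$ has norm at most $R/\gamma$, so (9) gives $\mathbb E_t|P_1(\zeta_t)|^2\le Ch^2Q^2/n^2$. Consequently
$$|X_t|\le2h\rho,\qquad|\mathbb E_tX_t|\le2h\rho^4,\qquad\mathbb E_t|X_t|^2\le Ch^2(Q^2/n^2+\rho^4).$$
Each of $\rho$, $Q^2/n$ and $n\rho^4=CQ^6/n^3$ is at most $C/(C_1L)$. In particular, the total drift is at most $h/2$.

Freedman's (1975) inequality states that a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2V+2bx/3))$. Apply it to the real and imaginary parts of $\sum_t(X_t-\mathbb E_tX_t)$, with
$$x=h/4,\qquad b=Ch/(C_1L),\qquad V=Ch^2/(C_1L).$$
Except with probability $4Ke^{-cC_1L}$, every partial sum of the $X_t$ has modulus at most $h$, for every $a$. On this event, induction shows that every $u_t$ is good, including $\hat u$. ∎

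### 4.2. $(\epsilon,\delta)$-Optimality and an Upper Bound on the Stopping Time

**Theorem 1.** *For every feature set and every pool limit $m$, the proposed strategy is $(\epsilon,\delta)$-optimal and always stops with*
$$\tau\le CL^C\,H\log^2(1/\delta).$$

Because $S\le\log(1/c_\mu)$, the factor $L^C$ is polylogarithmic in $K$, $1/\epsilon$ and $1/c_\mu$.

For the proof, divide a run into *steps*. A step is one intensity level of Weigh, one pass of Purify, one regression in Finish, or one call of another routine. Each step has an accuracy event of high probability, identified below, and it *fails* if that event does not occur. All conclusions are stated in the absence of failures. *Cost* means the expected number of experiments in steps begun before the first failure.

A reading of an arm with $\mu_a<1-\epsilon$ ends the run with probability at most $e^{-CL}$, and a step takes at most $\tilde O(d/\epsilon^2)$ readings. We count such an ending as a failure too. Any other early ending returns an arm within $\epsilon$ of the best, so we may assume that the run continues.

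**Lemma 4.** *Let $\Lambda=\Lambda(A)$.*

*(i) If Weigh reports "light", then $\Lambda<\epsilon$. Otherwise $\epsilon/16\le\Lambda\le\hat\Lambda\le8\Lambda$. Its cost is $\tilde O(\min_iE_i)$.*

*(ii) Screen resolves $A$ correctly at cost $\tilde O(E_1)$.*

*(iii) Regress$(B)$ correctly resolves at least half the mass of $B$, at cost $\tilde O(d|B|/\Lambda(B)+d/\epsilon)$.*

*(iv) If $W\ne\emptyset$, Finish returns an arm within $\epsilon$ of the best arm in $W$, at cost $\tilde O(d/\epsilon^2)$.*

*Proof.* (i) With high probability, each frequency is within $1/8$ of $1-e^{-w\Lambda}$. A frequency of at least $1/4$ then implies $w\Lambda\ge1/8$, and a smaller one implies $w\Lambda<1/2$. Every level visited therefore has $w\le\min\{1/\Lambda,2/\epsilon\}$, and the bounds on $\Lambda$ follow. There are $O(L)$ levels. By Lemma 3 the cost is $\tilde O(1+q(A)\min\{1/\Lambda,1/\epsilon\})$, which is $\tilde O(E_i)$ for each $i$.

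(ii) By Chernoff bounds, with high probability all groups with response probability at least $\epsilon$ are flagged, and none with response probability at most $\epsilon/4$ is flagged. So arms with $\mu_a\ge\epsilon$ are shortlisted. The other members of a given arm's group have expected mass at most $\epsilon/80$, and hence mass at most $\epsilon/8$ with probability at least $0.9$. With high probability this occurs for every arm in some repetition, so all arms with $\mu_a<\epsilon/8$ are discarded. Testing every group once takes at most $\lceil80\hat\Lambda/\epsilon\rceil+|A|/m$ experiments, which gives the cost.

(iii) The draws are independent with law $\pi_a=\mu_a/\Lambda(B)$, and each takes $|B|/\Lambda(B)$ experiments in expectation. Since also $\sum_a\pi_a/\mu_a=|B|/\Lambda(B)$, Lemma 2 gives the cost.

By Lemma 1(ii) and Markov's inequality, a single block achieves $\|x^b\|^2_{M^{-1}}\le t_0$ on half the mass with probability at least $1/2$. With high probability some block does so, and adding the other blocks only decreases these norms. Lemma 2 gives $|\hat z_b-z_b|\le1$ for all resolved arms. Thus discarded arms have $\mu_b<\epsilon$, and shortlisted arms have $\mu_b\ge e^{-2}\epsilon>\epsilon/8$.

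(iv) Readings of arms in $W$ cost $\tilde O(1/\epsilon)$ each. The first regression has errors at most 1. Hence $W'$ contains the best arm of $W$, and its scores lie in $[z^\circ-3,z^\circ+1]$. On this interval $\dot\mu$ is within a factor $e^3$ of $\dot\mu(z^\circ)$. The second regression has errors at most $\eta$, so the loss is at most $2\eta e^3\dot\mu(z^\circ)\le\epsilon$. Its cost is $\tilde O(d/\epsilon)$ if $\eta=1$, and $\tilde O(d/(\eta^2\dot\mu(z^\circ)))=\tilde O(d/\epsilon^2)$ otherwise. ∎

**Lemma 5.** *Locate costs $\tilde O(E_3)$. Its output $(B,p)$, with $n_0=|B|$, satisfies*
$$p\ge e^{-S}/2,\qquad pn_0\ge\frac{\Lambda(A)}{16S},\qquad\frac{pn_0}5\le\Lambda(B)\le3pn_0.$$
*All but at most $n_0/16$ arms of $B$ have $\mu_a\in[p/4,2p]$.*

*Proof.* Write $\Lambda=\Lambda(A)$. Lemma 3 gives the cost. The probes have norm at most $CdL$. By (8) and the bounded-differences inequality, with high probability
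$$\Big\|\bar Z-w\sum_{a\in A}\mu_ax^a\Big\|\le\eta_0:=2^{-15}S^{-2}.$$
The optimality condition for $\hat\theta$ over the convex set $\Theta$, together with (6), gives
$$w\sum_{a\in A}(\hat\mu_a-\mu_a)(\hat\theta^\top x^a-z_a)\le2S\eta_0.$$
All summands are nonnegative. Call $a$ *wrong* if $\hat\mu_a/\mu_a\notin[1/2,2]$. Its two scores then differ by at least $\log2$, so its summand is at least $\max(\hat\mu_a,\mu_a)/3$. Since $1/w\le8\Lambda$,
$$\sum_{a\text{ wrong}}\max(\hat\mu_a,\mu_a)\le48S\eta_0\Lambda\le\frac\Lambda{512S}.\tag{12}$$

In particular, $\sum_{a\in A}\hat\mu_a\ge\Lambda/4$. Because $\hat\mu_a\ge e^{-S}/2$, at most $4S$ of the candidate sets are nonempty. This proves the bounds on $p$ and $pn_0$, and shows that (12) is at most $pn_0/32$. Each wrong arm in $B$ contributes more than $p/2$ to (12), so there are at most $n_0/16$ of them. The other arms in $B$ have $\mu_a\in[p/4,2p]$. The bounds on $\Lambda(B)$ follow. ∎

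The next proposition eliminates the exceptions that Lemma 5 allows.

**Proposition 2.** *Let $(B,p)$ be as in Lemma 5, with $p<e^{-5}\epsilon$. Purify discards at least $n_0/2$ arms, and every discarded arm satisfies $e^{-4}p/2\le\mu_a<\epsilon$. Its cost is $\tilde O(E_3)$.*

*Proof.* We have $w\Lambda(B)\le1$, $w\le6S/\Lambda(A)$ and $Q=\tilde O(d)$, so Lemma 3 gives the cost.

*Solving (7).* For real $t$ and $|y|\le1$, both $1/\mu(t+iy)$ and $1/\dot\mu(t+iy)$ are nonnegative combinations of $1,e^{iy},e^{-iy}$. Taking reciprocals and using $\cos1>1/2$ gives
$$\operatorname{Re}\mu(t+iy)\ge\mu(t)/2,\qquad\operatorname{Re}\dot\mu(t+iy)\ge\dot\mu(t)/2.$$
With the principal logarithm, $\phi$ is holomorphic on the strip $|\operatorname{Im}z|<2h=1/k$, and
$$\dot\chi(z)=\mu(k(z-\ell-5))+\mu(k(\ell-5-z)).$$
On $[\ell-5,\ell+5]\subset(-\infty,0]$ we have $\dot\psi(z)\ge e^z/(12p)\ge c_0\ge\alpha$. On the rest of the real line, $\dot\chi\ge1/2$. Hence $\operatorname{Re}\dot\phi\ge\alpha/4$ throughout the strip.

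By construction,
$$\frac1{n_0}\sum_{a\in B}v_av_a^\top+\Gamma=I.\tag{13}$$
Integrating along a segment in the convex set $\mathcal T$ gives
$$\operatorname{Re}\langle\vartheta-\vartheta',G(\vartheta)-G(\vartheta')\rangle\ge\frac\alpha4\|\vartheta-\vartheta'\|^2$$
for the Hermitian inner product. So (10) holds with $\gamma=\alpha/4$. On $\mathbb R^d$, the map $G$ is the gradient of a strongly convex function, and therefore $G(\bar\vartheta)=\mathbb EZ$ has a real solution. Put $\bar z_a=v_a^\top\bar\vartheta$. By Proposition 1, with high probability (7) has a solution and
$$|\operatorname{Re}v_a^\top\hat\vartheta-\bar z_a|\le h\quad\text{for all }a\in B.\tag{14}$$

*The error of $\bar z$.* In pass $j$, call $a\in B$ a *stray* if $|z_a-\ell|>\beta_j$. Let $N_j$ be the number of strays at the start of the pass, and define $N_k$ likewise after the last pass. Lemma 5 gives $N_0\le n_0/16$.

An arm that is not a stray has $|z_a-\ell|\le4$, so $|\chi(z_a)|\le e^{-k}\le1/K$. Every arm has $|\chi(z_a)|\le|z_a-\ell|\le3S$, because $\chi(\ell)=0$ and $0\le\dot\chi\le1$ on the real line. Thus
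$$\sum_{a\in B}\chi(z_a)^2\le9S^2N_j+1.$$

Let $\vartheta^*=\Sigma^{1/2}\theta$, so that $v_a^\top\vartheta^*=z_a$. Since $w\mu_a=\psi(z_a)/n_0$,
$$G(\bar\vartheta)-G(\vartheta^*)=b-\alpha\Gamma\vartheta^*-\frac\alpha{n_0}\sum_{a\in B}\chi(z_a)v_a,$$
where $b$ is the bias in (8). The choice $J=\lceil CL\rceil$ ensures $\|b\|\le\alpha/\sqrt{n_0}$. By (13) and (6),
$$\|\Gamma\vartheta^*\|^2\le\vartheta^{*\top}\Gamma\vartheta^*=\frac{\|\theta\|^2}{n_0S^2}\le\frac1{n_0},\qquad\Big\|\frac1{n_0}\sum_{a\in B}\chi(z_a)v_a\Big\|^2\le\frac{9S^2N_j+1}{n_0}.$$
Therefore $D=\|G(\bar\vartheta)-G(\vartheta^*)\|$ satisfies $D^2\le32\alpha^2S^2(N_j+1)/n_0$. By (10), $\|\bar\vartheta-\vartheta^*\|\le4D/\alpha$. Take the inner product of these two differences and drop the nonnegative contributions of $\chi$ and $\Gamma$. This gives
$$\sum_{a\in B}(\bar z_a-z_a)\big(\psi(\bar z_a)-\psi(z_a)\big)\le\frac{4n_0D^2}\alpha\le c_0h^2\,\frac{N_j+1}4.\tag{15}$$

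*Halving the strays.* Call an arm *misjudged* if (c) removes it although $|z_a-\ell|\le\beta_j$, or keeps it although $|z_a-\ell|>\beta_{j+1}=\beta_j+4h$. By (14), $|\bar z_a-\ell|>\beta_j+h$ in the first case, and $|\bar z_a-\ell|\le\beta_j+3h$ in the second. In both cases, the segment between $z_a$ and $\bar z_a$ contains a subinterval of $[\ell-4,\ell+4]$ of length $h$. The arm thus contributes at least $c_0h^2$ to (15).

The number of misjudged arms is therefore at most $\lfloor(N_j+1)/4\rfloor\le N_j/2$. It follows that $N_{j+1}\le N_j/2$, and hence $N_k=0$. Every arm left at the end has $|z_a-\ell|\le\beta_k=4$, which gives the stated bounds on $\mu_a$.

*Counting removals.* Part (c) removes only strays and misjudged arms, so it removes at most $\frac32\sum_jN_j\le3n_0/16$ arms in total.

The determinant of $n_0\Sigma$ never increases. By (6) it starts at most $(3K)^d$, and it is always at least $S^{-2d}$. A removal in (a) multiplies it by $1-\|v_a\|^2/n_0\le e^{-R^2/n_0}$. As in the outlier-removal argument of Dunagan and Vempala (2004), there are consequently at most $n_0d\log(3KS^2)/R^2=n_0/8$ such removals over all passes. At least $n_0/2$ arms remain. ∎

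*Proof of Theorem 1.* We first show that $\min_iE_i\le2H$ for every nonempty $A$. Let $p=\Lambda/|A|$, so that $p\ge c_\mu$.

- If $p>\epsilon$, then $E_2\le d/\epsilon$.
- If $|A|\le m$ and $\Lambda\le1$, then $E_1\le3/\epsilon^2$.
- In the remaining case, $p\le\epsilon$ and $1/\Lambda\le1+1/(mp)$. Then $E_i\le2T_i(p)$ for $i=1,2,3$.

Replacing $\Lambda$ by $\hat\Lambda$ changes each $E_i$ by a factor of at most 8. By Lemmas 4 and 5 and Proposition 2, each round of Algorithm 1 therefore costs $\tilde O(H)$ and correctly resolves at least a fraction $c/S$ of the mass of $A$. The mass starts at most $K$, and the loop ends once it is below $\epsilon/16$. So there are $O(L^2)$ rounds.

If $\max_a\mu_a<\epsilon$, every arm is acceptable. Otherwise the best arm reaches $W$, and Finish returns an arm within $\epsilon$ of it.

At most $CL^3$ steps are begun before the first failure, where $C$ does not depend on $C_0$. Choose $C_0$ so that a failure has probability at most $1/8$. These steps have total cost $\tilde O(H)$, and we set the budget of a run to eight times this bound. By Markov's inequality, a run returns an arm within its tolerance with probability at least $3/4$.

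Replacing $\epsilon$ by $\epsilon/4$ multiplies $H$ by at most 16. With probability at least $1-\delta/2$, one of the $r_0$ runs returns an arm within $\epsilon/4$ of the best. By Hoeffding's inequality, with probability at least $1-\delta/2$ all final empirical means have error at most $\epsilon/4$. The output is then within $3\epsilon/4$ of the best. Adding the budgets and the final tests gives the bound on $\tau$. ∎

### 4.3. A Lower Bound on the Stopping Time

**Theorem 2.** *Fix $K,d,m,S,\epsilon$ and $\delta$ as in Section 2.*

*(i) There is a feature set on which every $(\epsilon,\delta)$-optimal strategy has $\mathbb E_\theta\tau\ge cd/\epsilon^2$ for some $\theta\in\Theta$.*

*(ii) If $d\ge CS^2\log K$, there is a feature set on which every $(\epsilon,\delta)$-optimal strategy has $\mathbb E_\theta\tau\ge cH/(S^4\log^2K)$ for some $\theta\in\Theta$.*

Like Dong et al. (2019) and Jun et al. (2021), we hide one good arm among many weak arms. Here we must also bound the information carried by every possible pool.

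*Proof.* Suppose that $\theta_0,\theta_1,\dots,\theta_n\in\Theta$, with $n\ge2$, and that arm $b$ is the only acceptable answer under $\theta_b$ for $b\ge1$. Let $D_b(P)$ be the Kullback–Leibler divergence of the outcome of pool $P$ under $\theta_0$ relative to that under $\theta_b$. Suppose that $n^{-1}\sum_bD_b(P)\le I$ for every pool. The chain rule at a stopping time (Kaufmann et al. 2016), Pinsker's inequality and Jensen's inequality give
$$\frac34\le\frac1n\sum_{b=1}^n\mathbb P_{\theta_b}[\hat a=b]\le\frac1n+\sqrt{\frac{I\,\mathbb E_{\theta_0}\tau}2},\qquad\text{so}\quad\mathbb E_{\theta_0}\tau\ge\frac1{8I}.\tag{16}$$

By (1), a pool has outcome 0 with probability $e^{-u}$, where $u=\sum_{a\in P}\lambda(z_a)$. Let $D(u)$ be the divergence of the outcome with rate $u_0$ relative to that with rate $u$. Then $D(u_0)=D'(u_0)=0$, and
$$D'(u)=e^{-u_0}-\frac{1-e^{-u_0}}{e^u-1}\le1,\qquad D''(u)=\frac{1-e^{-u_0}}{4\sinh^2(u/2)}\le\frac{\min(1,u_0)}{u^2}.$$
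Hence
$$D(u)\le2\min(1,u_0)\,(u/u_0-1)^2\quad\text{for }u\ge u_0/2.\tag{17}$$

(i) Use the features $e_1,\dots,e_d$ and $K-d$ zero vectors. Let $\theta_0=0$ and $\theta_b=\mu^{-1}(\frac12+2\epsilon)e_b$ for $b\le d$. A pool of size $r$ has rate $u_0=r\log2$ under $\theta_0$. Under $\theta_b$ its rate increases by at most $7\epsilon\mathbf 1\{b\in P\}$. By (17) we may take $I=C\epsilon^2/d$, and (16) gives the claim.

(ii) In view of (i), it suffices to prove the bound with $\min_iT_i(p)$ in place of $H$, for any $p\in[c_\mu,\epsilon]$.

*The features.* There are unit vectors $\xi_1,\dots,\xi_K\in\mathbb R^{d-1}$ such that, for all $a\ne b$ and all nonempty $P\subseteq[K]$,
$$(\xi_a^\top\xi_b)^2\le\frac{C\log K}d,\qquad\frac1K\sum_b\xi_b\xi_b^\top\preceq\frac Cd I_{d-1},\qquad\|\bar\xi_P\|^2\le C\Big(\frac1{|P|}+\frac{\log K}d\Big),\tag{18}$$
where $\bar\xi_P$ is the average of $\xi_a$ over $P$.

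To see this, draw them independently and uniformly. The first bound follows from concentration on the sphere. The matrix with $r$ rows $\sqrt{d-1}\,\xi_a$ has operator norm at most $\sqrt r+C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1). Taking $r=K$ and $t^2=K$ gives the second bound. Taking $t^2=3r\log K$, with a union bound over all $r$ and the at most $K^r$ sets of size $r$, gives the third. Let $x^a=(1,\xi_a)$. These vectors almost surely span $\mathbb R^d$.

*The parameters.* Put $\ell=1+\log p$ and $s=\mu^{-1}(5\epsilon)-\ell$. Since $p\ge e^{-S}/2$, we have $\ell-\frac14\ge-S$ and $0<s\le S$. Let $\theta_0=(\ell,0)$ and $\theta_b=(\ell,s\xi_b)$ for $b\in[K]$.

The assumption on $d$ and (18) give $|s\xi_a^\top\xi_b|\le1/4$ for $a\ne b$. All scores therefore lie in $[-S,0]$. Under $\theta_b$, arm $b$ has mean $5\epsilon$ and every other arm has mean at most $e^{5/4}p<4\epsilon$. Thus $b$ is the only acceptable answer.

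*The information in a pool.* Fix $P$ of size $r\le m$. Its rate under $\theta_0$ is $u_0=r\lambda(\ell)\in[rp,3rp]$. Its rate under $\theta_b$ is $u_0(1+\Delta_b)+\nu\mathbf 1\{b\in P\}$, where
$$\nu=\lambda(\ell+s)-\lambda(\ell)\in[0,10\epsilon],\qquad\Delta_b=\frac1r\sum_{a\in P\setminus\{b\}}\Big(\frac{\lambda(\ell+s\xi_a^\top\xi_b)}{\lambda(\ell)}-1\Big)\ge-\frac14.$$
For $|t|\le1/4$, the ratio $\lambda(\ell+t)/\lambda(\ell)$ is within $t^2$ of $1+t\dot\lambda(\ell)/\lambda(\ell)$. Therefore
$$|\Delta_b|\le S|\bar\xi_P^\top\xi_b|+\frac Sr\mathbf 1\{b\in P\}+\frac{CS^2\log K}d.$$
By (18) and $K\ge d$,
$$\frac1K\sum_b\Delta_b^2\le CS^4\log^2K\,\Big(\frac1{rd}+\frac1{d^2}\Big).\tag{19}$$

We can bound the effect of $\nu$ using either $D'\le1$ or (17). Taking the better of the two gives
$$D_b(P)\le4\min(1,u_0)\Delta_b^2+\mathbf 1\{b\in P\}\min\{\nu,\,4\nu^2/u_0\}.$$
Averaging over $b$ and using (19), we obtain
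$$\frac1K\sum_bD_b(P)\le CS^4\log^2K\,\Big(\frac pd+\frac{\min(1,mp)}{d^2}\Big)+\frac CK\min\Big\{m\epsilon,\frac{\epsilon^2}p\Big\}\le\frac{CS^4\log^2K}{\min_iT_i(p)}.$$
Now apply (16). ∎

**Corollary 1.** *For fixed $\delta$, the minimax number of experiments over all feature sets is as follows, up to a factor $CL^C$.*

*(i) For $m=K$ and every $d$, it is $d/\epsilon^2+\min\{d/c_\mu,\ \sqrt{Kd}/\epsilon,\ d^2\}$.*

*(ii) For $m=1$ and $d\ge CS^2\log K$, it is $d/\epsilon^2+\min\{d/c_\mu,\ K/\epsilon\}$.*

*Moreover, $\tilde O(d/\epsilon^2+\sqrt{Kd}/\epsilon)$ experiments suffice whenever $m\ge\sqrt{K/d}$.*

*Proof.* If $c_\mu>\epsilon$, then $H$ and the expressions in (i) and (ii) are all of order $d/\epsilon^2$. So assume $c_\mu\le\epsilon$.

Let $m=K$. If $Kp\le1$, then $T_1\le2/\epsilon^2$. Otherwise $T_3\le2d^2$, $T_1T_2\le2Kd/\epsilon^2$ and $T_2\le d/c_\mu$. Thus $H$ is at most a constant times the expression in (i). The choice $p=\max\{c_\mu,\epsilon\sqrt{d/K}\}$ gives the reverse inequality. When $d<CS^2\log K$, we have $d^2=\tilde O(1)$, and Theorem 2(i) supplies the lower bound.

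For $m=1$, we have $K/\epsilon\le T_1\le2K/\epsilon$ and $T_3\ge T_2$, which gives (ii). The last claim follows from $\min(T_1,T_2)\le K/(m\epsilon)+\sqrt{Kd}/\epsilon$. ∎

## 5. Conclusion

Kazerouni and Wein (2021) saw in simulations that a logistic model can select a good compound with fewer experiments than there are compounds. With single-arm experiments this cannot be guaranteed when responses are rare. With pools, $\tilde O(d^2+d/\epsilon^2)$ experiments suffice for every feature set, and both terms are necessary for large libraries with rare responses.

The results concern rates. The power of $L$ in Theorem 1 is large, and we have neither analyzed the running time nor tested the algorithm numerically. We treat only the logistic link, and model (1) excludes dilution and interactions between compounds. For limited pool sizes, the rate when $d<CS^2\log K$ is not determined here. A practical version of the algorithm, and an analysis that allows departures from (1), are natural next steps.

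## References

Aldridge M, Johnson O, Scarlett J (2019) Group testing: An information theory perspective. arXiv:1902.06002.

*Best-arm identification from pooled counts with imperfect matching* (2027). arXiv:2612.49275.

Bliss CI (1939) The toxicity of poisons applied jointly. *Ann. Appl. Biol.* 26.

Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. *ITCS*.

DeGroot MH (1959) Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.* 30.

Dong S, Ma T, Van Roy B (2019) On the performance of Thompson sampling on logistic bandits. *COLT*.

Dorfman R (1943) The detection of defective members of large populations. *Ann. Math. Statist.* 14.

Dunagan J, Vempala S (2004) Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68.

Fiez T, Jain L, Jamieson K, Ratliff L (2019) Sequential experimental design for transductive linear bandits. *NeurIPS*.

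Filippi S, Cappé O, Garivier A, Szepesvári C (2010) Parametric bandits: The generalized linear case. *NeurIPS*.

Freedman DA (1975) On tail probabilities for martingales. *Ann. Probab.* 3.

Hansen E, Ostermann A (2009) High order splitting methods for analytic semigroups exist. *BIT* 49.

Jun KS, Jain L, Mason B, Nassif H (2021) Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*. arXiv:2011.11222.

Kainkaryam RM, Woolf PJ (2009) Pooling in high-throughput drug screening. *Curr. Opin. Drug Discov. Devel.* 12.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.

Kazerouni A, Wein LM (2021) Best arm identification in generalized linear bandits. *Oper. Res. Lett.* 49(3):365–371. arXiv:1905.08224.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canad. J. Math.* 12.

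Koltchinskii V (2022) Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation. *Ann. Statist.* 50.

Li L, Lu Y, Zhou D (2017) Provably optimal algorithms for generalized linear contextual bandits. *ICML*.

Liu S, Bakhtiari A, Ayoub A, Hao B, Szepesvári C (2026) Learning what to recommend: Minimax optimal simple regret in logistic bandits. arXiv:2601.21167.

Novick SJ, Stefanski LA (2002) Corrected score estimation via complex variable simulation extrapolation. *JASA* 97.

Ochoa Rivera E, Tewari A (2024) Near optimal pure exploration in logistic bandits. arXiv:2410.20640.

Simchowitz M, Jamieson K, Recht B (2016) Best-of-K bandits. *COLT*. arXiv:1603.02752.

Soare M, Lazaric A, Munos R (2014) Best-arm identification in linear bandits. *NeurIPS*.

Vansteelandt S, Goetghebeur E, Verstraeten T (2000) Regression models for disease prevalence with diagnostic tests on pools of serum samples. *Biometrics* 56.

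Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.

Xu L, Honda J, Sugiyama M (2018) A fully adaptive algorithm for pure exploration in linear bandits. *AISTATS*.

Zeng Q, Wang X, Shen J, Liu X, Kong F, Zuo J (2026) Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745.

Zhu L, Hughes-Oliver JM, Young SS (2001) Statistical decoding of potent pools based on chemical structure. *Biometrics* 57.
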